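# The Cost of Volterra Inversion in Learning Memory Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is lost when the memory kernel of a generalized Langevin equation is learned from the velocity by solving a Volterra equation, compared with observing the fluctuating force itself. At long lags, nothing is lost. Consider a trajectory of length $T$ in dimension $d$ and the weight $e^{-2\omega t}$, with $\omega\to0$ and $d+\log T=O(\omega T)$. We prove that the unregularized estimator agrees to leading order with the empirical autocorrelation of a suitably coupled copy of the force. This gives the exact asymptotic error, which contains no coercivity constant. In one dimension the relative squared error is $1/(\omega T)$, whatever the kernel. The dimension may be any multiple of $\omega T$, in which case the inversion cannot be linearized. We also show that the equivalence fails when $\omega T$ is small.

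## 1 Introduction

The generalized Langevin equation (GLE) of Mori [Mor65] and Zwanzig [Zwa61] describes a few resolved variables through a memory kernel $\gamma$ and a fluctuating force $R$. By the fluctuation-dissipation relation, $\gamma$ is the autocorrelation of $R$. The force is hidden, so the kernel is usually recovered from the velocity autocorrelation $h$ through the Volterra equation $-h'=\gamma*h$.

This inversion is regarded as ill-conditioned [VM22]. It is commonly stabilized by rational or exponential approximation [LBL16, Boc+21] or by a penalty [LL24, YGC26]. The closest work to ours is that of Lang and Lu [LL24]. For $d=1$ and $\rho(dt)=e^{-2\omega t}dt$, they bound the $L^2(\rho)$ error of the kernel by the errors of the correlation functions divided by a coercivity constant. They leave open the dependence on the trajectory length and the case of matrix kernels. The sampling error of a correlation function is classical [Bar46, ZA69]. Variance formulas that involve only local spectra are also known for autoregressive and transfer function models of high order [Ber74, Lju85], in fixed dimension and by linearization.

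A coercivity constant measures the response to the worst perturbation of $h$, but sampling errors have a particular structure. This suggests a question that we have not found in the literature: *how does the solution of the empirical Volterra equation compare with the estimate of an observer who can see $R$?*

Our main result, Theorem 4.4, is that the two are asymptotically the same random function. In particular, the Volterra estimator $\gamma_T$ of a $d\times d$ kernel satisfies
$$
\frac1d\int_0^\infty\|\gamma_T(t)-\gamma(t)\|_F^2\,e^{-2\omega t}dt=\frac{d}{\omega T}\left(\int_0^\infty\Big(\frac{\operatorname{tr}\gamma(t)}{d}\Big)^2dt+o_P(1)\right).
$$
The formula holds for every bounded ratio $d/(\omega T)$. When this ratio is not small, the matrix being inverted has errors of order one. Even then, there is no correction of the kind that arises for an inverse sample covariance matrix.

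The reason is a symmetry. In a narrow frequency window, the sampling error is close to a corner of the resolvent of a Haar unitary matrix. By the fluctuation-dissipation relation, Volterra inversion multiplies that matrix by a deterministic unitary matrix, which does not change its law.

Section 2 fixes the model and recalls two probabilistic tools. Section 3 defines the estimators and derives the symmetry. Section 4 contains the error analysis, Section 5 gives two examples, and Section 6 lists open questions.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms. For a $d\times d$ matrix, $|A|=d^{-1/2}\|A\|_F$. Thus $|A|\le\|A\|$ and $|ABC|\le\|A\|\,|B|\,\|C\|$.

### 2.1 Laplace transform

Let $\hat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$ and $(f_1*f_2)(t)=\int_0^tf_1(t-s)f_2(s)\,ds$. Throughout, $z=\omega+i\tau$. By Plancherel's theorem,
$$
\|f\|^2_{L^2(\rho)}:=\int_0^\infty|f(t)|^2e^{-2\omega t}dt=\frac1{2\pi}\int_{\mathbb R}|\hat f(z)|^2d\tau. \tag{2.1}
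$$
If a matrix function $\Phi$ is holomorphic with $\Phi+\Phi^*\succeq0$ on $\operatorname{Re}z>0$, then
$$
\|\Phi(\omega+i\tau')\|\le8\|\Phi(\omega+i\tau)\|\qquad\text{for }|\tau-\tau'|\le\omega/2. \tag{2.2}
$$
To see this, apply the Herglotz formula to $a^*\Phi a$ on a disc of radius $\omega$, and recall that the norm is at most twice the numerical radius.

### 2.2 Generalized Langevin equations

We consider the stationary GLE in $\mathbb R^d$, with unit mass and temperature and no external force:
$$
v'(t)=-\int_0^\infty\gamma(s)v(t-s)\,ds+R(t),\qquad \mathbb E[R(s+t)R(s)^\top]=\gamma(t)\quad(t\ge0).
$$
Here $R$ is a centered stationary Gaussian process. Let $h$ solve $h'=-\gamma*h$ with $h(0)=I$, and put $g=-h'$.

All limits are taken as the observation length $T$ tends to infinity. The dimension $d$, the kernel $\gamma$ and the parameter $\omega$ may depend on $T$.

**Assumption 1.** The kernel is $C^2$ on $[0,\infty)$, and for a fixed integrable function $\psi$,
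$$\|\gamma(t)\|+\|\gamma'(t)\|+\|\gamma''(t)\|+\|h(t)\|\le\psi(t).$$

**Assumption 2.** We have $\omega\to0$ and $d+\log T\le\kappa\,\omega T$ for a fixed $\kappa<\infty$.

Assumption 1 covers the exponential decay assumed in [LL24], as well as integrable power laws. We put
$$n=\omega T,\qquad \varepsilon=\sqrt{d/n}.$$
Under Assumption 2, $n\to\infty$ and $\varepsilon$ is bounded, but $\varepsilon$ need not be small. Constants $C,c$ may depend on $\psi$, $\kappa$ and a frequency cutoff $\Omega$ when one is fixed.

Define
$$
H(\xi)=\hat h(i\xi)=(i\xi+\hat\gamma(i\xi))^{-1},\qquad S(\xi)=\hat\gamma(i\xi)+\hat\gamma(i\xi)^*,\qquad\Sigma=S^{1/2}.
$$
The matrix $S\succeq0$ is the spectral density of $R$, and it may be singular. We have
$$
H^{-1}+(H^*)^{-1}=S,\qquad HSH^*=H+H^*. \tag{2.3}
$$
The stationary solution is $v(t)=\int_0^\infty h(s)R(t-s)\,ds$. By (2.3), its autocorrelation is $h$. It has the same law as the solution started at time $0$ from an independent Maxwellian velocity [Kub66].

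Let $W$ be white noise with values in $\mathbb R^d$, and let $A(D)$ denote the Fourier multiplier that acts on $e^{i\xi t}$ by $A(\xi)$. We realize $R,v,v'$ as $A(D)W$ with $A=\Sigma,\ H\Sigma,\ (I-\hat\gamma H)\Sigma$, respectively. Assumption 1 gives the following facts, uniformly in $d$.

- The functions $h,h',h'',h'''$ have bounded $L^1$ norms. This follows by differentiating $h'=-\gamma*h$.
- The three multipliers are bounded by $C(1+\xi^2)^{-1/2}$. For $S$, integrate by parts twice and use the symmetry of $\gamma(0)$.
- The functions $\hat h,\hat\gamma$ on $\operatorname{Re}z\ge0$, and $\Sigma,H\Sigma$ on $\mathbb R$, have a common bounded modulus of continuity $\varpi$. Here we use $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|^{1/2}$.

### 2.3 Gaussian quadratic forms

Let $K$ be a bounded operator on $L^2(\mathbb R)$, acting componentwise. For complex matrix multipliers $A,B$, let $Q(K;A,B)$ be the centered version of
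$$\int (KA(D)W)(s)\,(B(D)W)(s)^*\,ds,$$
defined as a double Wiener–Itô integral. We abbreviate $Q(K)=Q(K;I,I)$.

**Lemma 2.1.** *Suppose that $\|A(\xi)\|\le\alpha(\xi)$, $\|B(\xi)\|\le\beta(\xi)$ and $\|\beta(D)K\alpha(D)\|_{HS}\le\eta n^{-1/2}$. Then $Q=Q(K;A,B)$ satisfies $\mathbb E|Q|^2\le2\eta^2\varepsilon^2$. If also $\|\beta(D)K\alpha(D)\|\le\eta/n$ and Assumption 2 holds, then*
$$\mathbb E\|Q\|^4\le C\eta^4\varepsilon^4,\qquad \mathbb P(\|Q\|>C\eta)\le T^{-4}.$$

*Proof.* For a unit vector $a\in\mathbb C^d$, the operator $a^*A(D)$ is $\alpha(D)$ composed with a contraction, and likewise for $B$. Hence, for unit vectors $a,b$, the variable $a^*Qb$ is a centered Gaussian quadratic form whose kernel obeys the assumed norm bounds. Its variance is at most $2\eta^2/n$, which gives the first claim.

By the Hanson–Wright inequality [RV13], $|a^*Qb|$ exceeds $C\eta(\sqrt{x/n}+x/n)$ with probability at most $4e^{-x}$. The unit sphere has a $1/4$-net with at most $9^{2d}$ points. A union bound gives, with a larger $C$,
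$$\mathbb P\big(\|Q\|>C\eta(\sqrt{x/n}+x/n)\big)\le e^{-x}\qquad(x\ge d).$$
Integrating this bound gives the second claim, and taking $x=4\kappa n$ gives the third. ∎

### 2.4 Haar unitary matrices

Let $0\le\theta_1\le\dots\le\theta_N<2\pi$ be the eigenangles of a Haar distributed $N\times N$ unitary matrix. If $V$ is an independent Haar unitary, then $V\operatorname{diag}(e^{i\theta_j})V^*$ is Haar distributed. We also use the rigidity estimate
$$
\max_{j\le N}|\theta_j-2\pi j/N|=O_P(N^{-1}\log N), \tag{2.4}
$$
which follows from the tail bounds for individual eigenangles in [MM13].

## 3 The Two Estimators

### 3.1 Observation data

For stationary processes $x,y$, let $c^{xy}(t)=\mathbb E[x(t)y(0)^\top]$, and define
$$
c_T^{xy}(t)=\frac1T\int_0^{T-t}x(s+t)y(s)^\top ds\quad(0\le t\le T),\qquad c_T^{xy}(t)=0\quad(t>T).
$$
An observer who sees the force on $[0,T]$ can use the *oracle estimator* $c_T^{RR}$. We see only the velocity, continuously and without noise, and form
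$$h_T=c_T^{vv},\qquad g_T=-c_T^{v'v}.$$

The Laplace transforms are the quadratic forms $\hat c_T^{xy}(z)=\int(K_zx)(s)y(s)^*ds$, where
$$(K_zx)(s)=\frac1T\,\mathbf 1_{[0,T]}(s)\int_s^Te^{-z(t-s)}x(t)\,dt.$$
For scalar $f$ supported in $[0,T]$,
$$
\langle(K_z+K_z^*)f,f\rangle=\frac1{2\pi T}\int_{\mathbb R}\frac{2\omega}{\omega^2+(\xi-\tau)^2}\,|\hat f(i\xi)|^2d\xi. \tag{3.1}
$$
Thus $\hat c_T^{xx}(z)$ has a nonnegative Hermitian part. That part is positive definite if $c_T^{xx}(0)$ is invertible.

### 3.2 The Volterra estimator

When $h_T(0)$ is invertible, define $\gamma_T$ by
$$
g_T=\Lambda_Th_T+\gamma_T*h_T,\qquad \Lambda_T=g_T(0)h_T(0)^{-1}. \tag{3.2}
$$
Otherwise set $\gamma_T=0$. This exception has vanishing probability by (4.4) below.

The matrix $\Lambda_T$ is the empirical version of Mori's frequency matrix. Its true value is zero, but it is needed for (3.2) to hold at $t=0$. With this term included, $\gamma_T$ makes the Sobolev loss of [LL24] vanish. It involves no regularization and does not depend on $\omega$.

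Differentiation gives
$$
h_T'=c_T^{v'v}-b_1,\qquad g_T'=c_T^{v'v'}+b_2, \tag{3.3}
$$
where $b_1(t)=T^{-1}v(T)v(T-t)^\top$ and $b_2(t)=T^{-1}v'(t)v(0)^\top$ on $[0,T]$. Both vanish for $t>T$.

**Lemma 3.1.** *If $h_T(0)$ is invertible, then (3.2) has a unique locally bounded solution, up to null sets. It belongs to $L^2(\rho)$ for every $\omega>0$, and on $\operatorname{Re}z>0$,*
$$
\hat\gamma_T-\hat\gamma=\big(\hat h_T^{-1}-\hat h^{-1}\big)+\big(h_T(0)-I-\hat b_1\big)\hat h_T^{-1}-\Lambda_T, \tag{3.4}
$$
$$
(\hat\gamma_T-\hat\gamma)\,z\hat h_T=\widehat{g_T'-g'}-\Lambda_T\widehat{h_T'}-\hat\gamma\big(h_T(0)-I+\widehat{h_T'-h'}\big). \tag{3.5}
$$

*Proof.* Equation (3.2) is equivalent to $g_T'-\Lambda_Th_T'=\gamma_Th_T(0)+\gamma_T*h_T'$. This equation of the second kind has a unique solution, which grows at most exponentially. For large $\operatorname{Re}z$,
$$\hat\gamma_T=\big(\widehat{g_T'}-\Lambda_T\widehat{h_T'}\big)(z\hat h_T)^{-1}.$$
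On $\operatorname{Re}z\ge\omega$, the matrix $z\hat h_T=h_T(0)+\widehat{h_T'}$ is invertible by (3.1), and it tends to $h_T(0)$ at infinity. Its inverse is therefore bounded there. The Paley–Wiener theorem gives $\gamma_T\in L^2(\rho)$.

Subtracting $\hat\gamma\,z\hat h=\widehat{g'}$ gives (3.5). Formula (3.4) follows from $\hat g_T=h_T(0)-z\hat h_T-\hat b_1$ and $\hat\gamma=\hat h^{-1}-z$. ∎

### 3.3 Inversion as a unitary rotation

For an $N\times N$ unitary matrix $\mathcal U$ with $N>d$, and for $|\zeta|<1$, let $m_{\mathcal U}(\zeta)$ be the upper left $d\times d$ block of $\zeta\mathcal U(I-\zeta\mathcal U)^{-1}$.

**Lemma 3.2.** *Evaluate $H$ and $\Sigma$ at one frequency, and put $U=I-\Sigma H^*\Sigma$. Then $U$ is unitary, and the following hold.*

1. *If $u$ is a matrix for which $I+u-Uu$ is invertible, then*
$$(H+H\Sigma u\Sigma H^*)^{-1}=H^{-1}+\Sigma\,u(I+u-Uu)^{-1}U\,\Sigma. \tag{3.6}$$
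2. *If $\tilde{\mathcal U}=\mathcal U\operatorname{diag}(U,I_{N-d})$, then*
$$\big(H+H\Sigma\,m_{\mathcal U}(\zeta)\,\Sigma H^*\big)^{-1}=H^{-1}+\Sigma\,m_{\tilde{\mathcal U}}(\zeta)\,\Sigma. \tag{3.7}$$

*Proof.* By (2.3),
$$U^*U=I-\Sigma(H+H^*-HSH^*)\Sigma=I,\qquad U\Sigma=-\Sigma H^*H^{-1}.$$
Now apply $(I+XY)^{-1}=I-X(I+YX)^{-1}Y$ with $X=\Sigma u$ and $Y=\Sigma H^*$. This proves (3.6).

By the Schur complement formula, $I+m_{\mathcal U}=(I-\phi)^{-1}$, where
$$\phi=\zeta\,\mathcal U_{11}+\zeta^2\,\mathcal U_{12}(I-\zeta\,\mathcal U_{22})^{-1}\mathcal U_{21}.$$
Replacing $\mathcal U$ by $\tilde{\mathcal U}$ replaces $\phi$ by $\phi U$. In particular, $I-\phi U$ is invertible. For $u=m_{\mathcal U}$, the matrix $I+u-Uu=(I-U\phi)(I-\phi)^{-1}$ is then invertible, and
$$u(I+u-Uu)^{-1}U=\phi U(I-\phi U)^{-1}=m_{\tilde{\mathcal U}}.\qquad∎$$

**Remark 3.3.** These algebraic ingredients are classical. The matrix $U^*$ has the Mahaux–Weidenmüller form of a scattering matrix. The rule $\phi\mapsto\phi U$ is that of Aleksandrov–Clark theory. Such transfer functions are used with Haar measure in chaotic scattering [FS00] and, for $d=1$, in matrix models for circular ensembles [KN04]. What we add is that they describe the sampling error of a GLE.

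## 4 Error Analysis

Assumptions 1 and 2 are in force in Sections 4.1–4.3.

### 4.1 Correlation functions

Let
$$u_z=Q(K_z)=\frac1T\iint_{0<s<t<T}e^{-z(t-s)}\,W(dt)\,W(ds)^\top.$$
This is the sampling error for white noise. The next lemma reduces the other sampling errors to it.

**Lemma 4.1.** *The following hold uniformly in $\tau$.*

1. *For $(x,y)=(v,v),(v',v),(v',v'),(R,R)$,*
$$\mathbb E\|\hat c_T^{xy}(z)-\hat c^{xy}(z)\|^4\le C\varepsilon^4(1+|\tau|)^{-4}.$$
*Each of the bounds $\|\hat c_T^{xy}(z)\|\le C$ and $\|u_z\|\le C$ fails with probability at most $T^{-4}$.*

2. *With $H,\Sigma$ evaluated at $\tau$,*
$$
\hat h_T(z)=\hat h(z)+H\Sigma u_z\Sigma H^*+r_1,\qquad \hat c_T^{RR}(z)=\hat\gamma(z)+\Sigma u_z\Sigma+r_2. \tag{4.1}
$$
*Here $\mathbb E\|r_i\|^2=o(\varepsilon^2)$, and $\|r_i\|$ is bounded by a deterministic $o(1)$ outside an event of probability $2T^{-4}$.*

*Proof.* The bias of $\hat c_T^{xy}$ is $-\int_0^\infty\chi(t)e^{-i\tau t}c^{xy}(t)\,dt$, where $\chi(t)=\min(t/T,1)e^{-\omega t}$. We have $\chi(0)=0$ and $|\chi|+|\chi'|\le C/n$. The four correlations are $h,h',-h'',\gamma$, and they and their derivatives are bounded in $L^1$. Integration by parts bounds the bias by $C/(n(1+|\tau|))$. Note that $1/n=o(\varepsilon)$.

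For the centered part, let $k(\xi)=(z-i\xi)^{-1}$. Then
$$
TK_zx=\mathbf 1_{[0,T]}\big[k(D)x-e^{-z(T-\cdot)}(k(D)x)(T)\big]. \tag{4.2}
$$
The second term has rank one, and $\|e^{-z(T-\cdot)}\|_{L^2[0,T]}\le\min(T^{1/2},\omega^{-1/2})$. Hence
$$
\|K_z\alpha(D)\|_{HS}\le\eta n^{-1/2},\qquad\|K_z\alpha(D)\|\le\eta/n,\qquad\eta=2\sqrt\omega\,\|k\alpha\|_2+\omega\|k\alpha\|_\infty. \tag{4.3}
$$
The adjoint $K_z^*$ has the same form, with $\bar k$ and the endpoint $0$. So (4.3) also holds for $\alpha(D)K_z$.

For $\alpha=1$ we have $\eta\le C$. For $\alpha=(1+\xi^2)^{-1/2}$ we have $\eta\le C/(1+|\tau|)$, because
$$|k\alpha|^2\le(1+\tau^2/2)^{-1}\big(|k|^2+\alpha^2\big).$$
Lemma 2.1 now proves part 1.

For $\alpha=\varpi(|\xi-\tau|)$, the substitution $\xi=\tau+\omega s$ shows that $\eta=o(1)$. Part 2 follows by applying Lemma 2.1 to
$$Q(K_z;A,A)-A(\tau)u_zA(\tau)^*=Q(K_z;A-A(\tau),A)+Q(K_z;A(\tau),A-A(\tau))$$
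with $A=H\Sigma$ and $A=\Sigma$. ∎

### 4.2 Stability of the inversion

Since $\hat h_T-\hat h$ need not be small, we control $\hat h_T^{-1}$ through positivity.

**Proposition 4.2.**

1. *For each fixed $\Omega$ there is $C$ such that the event $\mathcal A=\{\sup_{|\tau|\le\Omega}\|\hat h_T(z)^{-1}\|\le C\}$ has probability tending to one.*
2. *For each fixed $\Omega$,*
$$\int_{|\tau|\le\Omega}\big|\hat\gamma_T-\hat\gamma-(\hat h_T^{-1}-\hat h^{-1})\big|^2d\tau=o_P(\varepsilon^2).$$
3. *For every $\delta>0$,*
$$\lim_{\Omega\to\infty}\limsup_{T\to\infty}\ \mathbb P\Big(\int_{|\tau|>\Omega}|\hat\gamma_T-\hat\gamma|^2d\tau>\delta\varepsilon^2\Big)=0.$$

*Proof.* 1. On $L^2[0,T]$, the operator $K_z+K_z^*$ is positive, and it has trace one by Mercer's theorem. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. Let $w_j\in\mathbb C^d$ be the coefficients of $W$ along orthonormal eigenfunctions. Then
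$$I+u_z+u_z^*=\sum_j\lambda_jw_jw_j^*.$$
Test (3.1) on the span of $e^{i\tau t}\sin(\pi jt/T)$ for $1\le j\le p$. Jensen's inequality and the min–max principle give
$$\lambda_p\ge\frac{2n}{n^2+\pi^2p^2}.$$

Take $p=\lceil C_0n\rceil$. Apply Lemma 2.1 to $p^{-1}$ times the projection on the first $p$ eigenfunctions, with $\eta=C_0^{-1/2}$. For large $C_0$, it gives $\sum_{j\le p}w_jw_j^*\succeq(p/2)I$ with probability at least $1-T^{-4}$. On this event $I+u_z+u_z^*\succeq cI$, that is,
$$\|(I+u_z)a\|^2-\|u_za\|^2\ge c\|a\|^2\qquad(a\in\mathbb C^d).$$
For any unitary $U$ it follows that
$$\|(I+u_z-Uu_z)a\|\ge\|(I+u_z)a\|-\|u_za\|\ge\frac{c\|a\|}{1+2\|u_z\|}.$$

Fix $|\tau|\le\Omega$. By (3.6) and Lemma 4.1, outside an event of probability $CT^{-4}$, the matrix $H+H\Sigma u_z\Sigma H^*$ has a bounded inverse and differs from $\hat h_T(z)$ by $o(1)$ in norm. Thus $\|\hat h_T(z)^{-1}\|\le C$ outside that event. Take a union bound over a grid of spacing $\omega$, and apply (2.2) to $\hat h_T^{-1}$.

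2. Apply Lemma 2.1 to multiplication by $T^{-1}\mathbf 1_{[0,T]}$, with $\alpha=\beta=C(1+\xi^2)^{-1/2}$. We may take $\eta=C\sqrt\omega$. Since $h(0)=I$ and $g(0)=0$,
$$
\|h_T(0)-I\|+\|g_T(0)\|+\|\Lambda_T\|=o_P(\varepsilon). \tag{4.4}
$$
Moreover $\mathbb E|b_i(t)|^2\le Cd/T^2$, so
$$
\mathbb E\int_{\mathbb R}|\hat b_i|^2d\tau\le C\varepsilon^2/T. \tag{4.5}
$$
The claim follows from (3.4) and part 1.

3. By (3.3),
$$z\hat h_T=h_T(0)-z^{-1}\big(g_T(0)+\hat c_T^{v'v'}+\hat b_2+z\hat b_1\big).$$
After an integration by parts in $\hat b_1$, we see that $\sup_\tau(\|\hat b_2\|+\|z\hat b_1\|)$ is at most
$$
\frac{\|v(0)\|}{T}\int_0^Te^{-\omega t}\|v'(t)\|\,dt+\frac{\|v(T)\|}T\Big(\|v(T)\|+\|v(0)\|+\int_0^Te^{-\omega t}\|v'(T-t)\|\,dt\Big).
$$
This has expectation at most $C\varepsilon^2$.

Lemma 4.1, a union bound and (2.2) give $\sup_{|\tau|\le T^2}\|\hat c_T^{v'v'}\|=O_P(1)$. For larger $|\tau|$ we use $\|\hat c_T^{v'v'}\|\le n^{-1}\int_0^T\|v'\|^2dt=O_P(T)$. Hence
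$$\sup_{|\tau|>\Omega}\|z\hat h_T-I\|\le o_P(1)+Z_T/\Omega,$$
where $Z_T=O_P(1)$ does not depend on $\Omega$.

When this supremum is at most $1/2$, the quantity $|\hat\gamma_T-\hat\gamma|$ is at most twice the norm of the right side of (3.5). By Lemma 4.1, (3.3) and (4.5),
$$\mathbb E\int_{|\tau|>\Omega}\Big(\big|\widehat{g_T'-g'}\big|^2+\big|\widehat{h_T'-h'}\big|^2\Big)d\tau\le C\varepsilon^2(\Omega^{-1}+T^{-1}).$$
The remaining terms contribute $o_P(\varepsilon^2)$, by (4.4) and the bound $\|\hat\gamma\|+\|\widehat{h'}\|\le C/(1+|\tau|)$. Markov's inequality completes the proof. ∎

### 4.3 Coupling with the fluctuating force

Let $\xi_j=2\pi j/T$ and $x_j=T^{-1/2}\int_0^Te^{-i\xi_jt}\,W(dt)$. The vectors $x_j$ with $j\ge1$ are independent standard complex Gaussians. Put
$$M=\min(n^{1/4},\omega^{-1/2}),\qquad N=\lceil Mn\rceil.$$
Then $M\to\infty$, and $N>d$ for large $T$.

Divide the positive frequencies into windows $J_\ell=(\xi_{\ell N},\xi_{(\ell+1)N}]$ for $\ell\ge0$. Their common length is $O(M\omega)=o(1)$. The *core* of a window is obtained by removing a fraction $M^{-1/4}$ at each end. For $\tau\in J_\ell$, define
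$$
k_j=\frac1{T(z-i\xi_j)},\qquad y_z=\sum_{\xi_j\in J_\ell}k_j(x_jx_j^*-I),\qquad\zeta_z=e^{-T(z-i\xi_{\ell N})/N}.
$$
Let $X_\ell$ be the $d\times N$ matrix with columns $x_{\ell N+1},\dots,x_{(\ell+1)N}$.

**Lemma 4.3.** *For all $\tau>0$ we have $\mathbb E\|y_z\|^4\le C\varepsilon^4$. Each $X_\ell$ can be coupled with a Haar unitary $\mathcal U_\ell$ of size $N$ so that, uniformly in $\ell$ and in $\tau$ in the core of $J_\ell$,*
$$|u_z-y_z|=o_P(\varepsilon),\qquad\|m_{\mathcal U_\ell}(\zeta_z)-y_z\|=o_P(\varepsilon).$$

*Proof.* Comparison with an integral gives
$$
\sum_{j\in\mathbb Z}|k_j|^2=\frac1{2n}+O(n^{-2}),\qquad\sum_{\xi_j\notin J_\ell}|k_j|^2\le\frac{CM^{1/4}}N=o(1/n), \tag{4.6}
$$
where the second estimate holds in the core.

Let $\Pi_j$ be the projection on $e_j=T^{-1/2}e^{i\xi_jt}\mathbf 1_{[0,T]}$, so that $Q(\Pi_j)=x_jx_j^*-I$. Since $|k_j|\le1/n$, Lemma 2.1 gives the moment bound. By (4.2),
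$$K_ze_j=k_j\big(e_j-T^{-1/2}e^{-z(T-\cdot)}\mathbf 1_{[0,T]}\big),$$
so $\|K_z-\sum_{j\in\mathbb Z}k_j\Pi_j\|_{HS}^2\le Cn^{-2}$. Together with (4.6), the first claim of Lemma 2.1 gives $|u_z-y_z|=o_P(\varepsilon)$.

Put $G=X_\ell X_\ell^*/N$. By unitary invariance, $(NG)^{-1/2}X_\ell$ has the law of the first $d$ rows of a Haar unitary. Complete it to a Haar unitary $V$ using independent randomness. Take independent ordered eigenangles $\theta_j$, and set $\mathcal U_\ell=V\operatorname{diag}(e^{i\theta_j})V^*$. With $f(\theta)=\zeta_ze^{i\theta}/(1-\zeta_ze^{i\theta})$,
$$
m_{\mathcal U_\ell}(\zeta_z)=G^{-1/2}\Big(\frac1N\sum_{j=1}^Nf(\theta_j)\,x_{\ell N+j}x_{\ell N+j}^*\Big)G^{-1/2}. \tag{4.7}
$$

This is a block of $V\operatorname{diag}(f(\theta_j))V^*$. Since $|\zeta_z|=e^{-n/N}$, we have $|f'|\le CM^2$. By (2.4), replacing every $\theta_j$ by $2\pi j/N$ therefore changes (4.7) in norm by
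$$O_P(M^2N^{-1}\log N)=o_P(n^{-1/2}).$$

After this replacement, the coefficients sum to $\zeta_z^N/(1-\zeta_z^N)=O(e^{-n})$. With $w=T(z-i\xi_{\ell N+j})/N$, they satisfy
$$
\frac1Nf(2\pi j/N)-k_{\ell N+j}=\frac1N\Big(\frac1{e^w-1}-\frac1w\Big)=O(M^{1/4}/N),
$$
because $0<\operatorname{Re}w\le1$ and $|\operatorname{Im}w|\le2\pi(1-M^{-1/4})$. By Lemma 2.1 with $\eta=CM^{-1/4}$, the bracket in (4.7) becomes $y_z+o_P(\varepsilon)$ in norm. The same lemma gives $\|G-I\|=o_P(1)$, and $\|y_z\|=O_P(\varepsilon)$. This proves the last claim. ∎

**Theorem 4.4.** *Under Assumptions 1 and 2, the following hold.*

1. *On an extension of the probability space there is a process $\tilde R$, depending on $T$ and with the same law as $R$, such that*
$$\big\|\gamma_T-c_T^{\tilde R\tilde R}\big\|^2_{L^2(\rho)}=o_P\Big(\frac d{\omega T}\Big).$$
2. *With $\Gamma=\int_0^\infty(d^{-1}\operatorname{tr}\gamma(t))^2dt$,*
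$$\|\gamma_T-\gamma\|^2_{L^2(\rho)}=\frac d{\omega T}\big(\Gamma+o_P(1)\big).$$

*Proof.* **The coupling.** Construct the pairs $(X_\ell,\mathcal U_\ell)$ independently for different $\ell$. Let $H_\ell,\Sigma_\ell,U_\ell$ be the matrices of Lemma 3.2 at the frequency $\xi_{\ell N}$, and put
$$\tilde{\mathcal U}_\ell=\mathcal U_\ell\operatorname{diag}(U_\ell,I).$$
Since $U_\ell$ is deterministic, $\tilde{\mathcal U}_\ell$ is again Haar distributed. Using the conditional law of $X_\ell$ given $\mathcal U_\ell$, draw $\tilde X_\ell$ so that $(\tilde X_\ell,\tilde{\mathcal U}_\ell)$ has the same law as $(X_\ell,\mathcal U_\ell)$. Do this independently for each $\ell$.

The resulting columns $\tilde x_j$, $j\ge1$, are independent standard complex Gaussians. Together with their conjugates, the coefficient $x_0$ and the restriction of $W$ to $\mathbb R\setminus[0,T]$, they define a real white noise $\tilde W$. Set $\tilde R=\Sigma(D)\tilde W$. Define $\tilde y_z$ from $\tilde W$, and put $Y(\tau)=\Sigma(\tau)\tilde y_z\Sigma(\tau)$.

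**One frequency.** Fix $\Omega$, and let $\tau\le\Omega$ lie in the core of $J_\ell$. All estimates in this step are uniform in such $\tau$. Put
$$\Delta=\hat h_T(z)-\hat h(z),\qquad\Delta_\ell=H_\ell\Sigma_\ell\,m_{\mathcal U_\ell}(\zeta_z)\,\Sigma_\ell H_\ell^*,\qquad P=H_\ell+\Delta_\ell.$$
Lemmas 4.1 and 4.3 and equicontinuity give
$$|\Delta-\Delta_\ell|=o_P(\varepsilon),\qquad\|\Delta_\ell\|=O_P(\varepsilon),\qquad\|\hat h(z)^{\pm1}-H_\ell^{\pm1}\|=o(1).$$
By (3.7) and Lemma 4.3 applied to $(\tilde X_\ell,\tilde{\mathcal U}_\ell)$,
$$P^{-1}-H_\ell^{-1}=\Sigma_\ell\,m_{\tilde{\mathcal U}_\ell}(\zeta_z)\,\Sigma_\ell=Y(\tau)+o_P(\varepsilon)$$
in operator norm. In particular, $\|P^{-1}\|=O_P(1)$. Proposition 4.2(1) then gives
$$|\hat h_T^{-1}-P^{-1}|\le\|\hat h_T^{-1}\|\,|\hat h_T-P|\,\|P^{-1}\|=o_P(1).$$

Now compare
$$\hat h_T^{-1}-\hat h^{-1}=-\hat h^{-1}\Delta\,\hat h_T^{-1}\qquad\text{and}\qquad P^{-1}-H_\ell^{-1}=-H_\ell^{-1}\Delta_\ell P^{-1}.$$
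In the norm $|\cdot|$, their difference is at most
$$
\|\hat h^{-1}\|\,|\Delta-\Delta_\ell|\,\|\hat h_T^{-1}\|+\|\hat h^{-1}-H_\ell^{-1}\|\,\|\Delta_\ell\|\,\|\hat h_T^{-1}\|+\|H_\ell^{-1}\|\,\|\Delta_\ell\|\,|\hat h_T^{-1}-P^{-1}|,
$$
which is $o_P(\varepsilon)$. Applying also (4.1) and Lemma 4.3 to $\tilde W$, we obtain
$$
\big|\hat h_T^{-1}-\hat h^{-1}-Y\big|+\big|\hat c_T^{\tilde R\tilde R}-\hat\gamma-Y\big|=o_P(\varepsilon). \tag{4.8}
$$

**Integration.** On $\mathcal A$ we have $\|\hat h_T^{-1}-\hat h^{-1}\|\le C\|\Delta\|$. So the left side of (4.8), multiplied by $\mathbf 1_{\mathcal A}$, has fourth moment $O(\varepsilon^4)$ for every $\tau\in(0,\Omega]$. Its second moment is therefore $o(\varepsilon^2)$ in the cores. It is $O(\varepsilon^2)$ on the remaining set, which has measure $o(1)$. With Proposition 4.2(2), this gives
$$
\int_0^\Omega\Big(|\hat\gamma_T-\hat\gamma-Y|^2+|\hat c_T^{\tilde R\tilde R}-\hat\gamma-Y|^2\Big)d\tau=o_P(\varepsilon^2). \tag{4.9}
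$$
Negative frequencies follow by conjugation. The frequencies $|\tau|>\Omega$ are controlled by Proposition 4.2(3) and Lemma 4.1(1). Letting $\Omega\to\infty$ in (2.1) proves part 1.

**The constant.** For a standard complex Gaussian vector $x$,
$$\mathbb E\|\Sigma(xx^*-I)\Sigma\|_F^2=(\operatorname{tr}S)^2.$$
By (4.6), in the cores we have
$$\mathbb E|Y(\tau)|^2=\frac{\varepsilon^2}2\big((d^{-1}\operatorname{tr}S(\tau))^2+o(1)\big).$$
Different windows contribute independent terms to $\varepsilon^{-2}\int_0^\Omega|Y|^2d\tau$. There are $O(1/(M\omega))$ of them, each with variance $O((M\omega)^2)$. The total variance tends to zero, so the integral equals its mean up to $o_P(1)$.

Use (4.9) and let $\Omega\to\infty$ as before. By Parseval's identity,
$$\varepsilon^{-2}\|\gamma_T-\gamma\|^2_{L^2(\rho)}=\frac1{4\pi}\int_{\mathbb R}(d^{-1}\operatorname{tr}S)^2d\tau+o_P(1)=\Gamma+o_P(1).\qquad∎$$

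The theorem also shows that the error per unit lag does not grow as the Volterra equation is integrated forward.

**Corollary 4.5.** *Suppose that Assumption 1 holds, $L\to\infty$ and $L(d+\log T)=O(T)$. Then*
$$\frac1L\int_0^L|\gamma_T(t)-\gamma(t)|^2dt=\frac{2d}T\big(\Gamma+o_P(1)\big).$$

*Proof.* Let $\mu_T(ds)=(T/d)\,|\gamma_T(Ls)-\gamma(Ls)|^2ds$. For each integer $j\ge1$, Theorem 4.4 with $\omega=j/L$ gives
$$\int_0^\infty e^{-2js}\mu_T(ds)=2\Gamma\int_0^\infty e^{-2js}ds+o_P(1).$$
We conclude by Karamata's argument. By Weierstrass's theorem, $\mathbf 1_{[0,1]}$ lies between two finite linear combinations of these exponentials whose integrals are arbitrarily close. ∎

### 4.4 Horizons comparable to the trajectory length

The coupling uses many Fourier modes in each frequency interval of length $\omega$. Without them, the conclusion can fail.

**Proposition 4.6.** *Let $d=1$, and let $\gamma$ be a fixed kernel satisfying Assumption 1. Then $\mathbb E\|c_T^{RR}-\gamma\|^2_{L^2(0,\infty)}\le C$. In contrast, for every $B$ there is a fixed $n>0$ such that, with $\omega=n/T$,*
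$$\mathbb P\big(\|\gamma_T-\gamma\|_{L^2(\rho)}>B\big)\to1.$$
*In particular, the unweighted error of $\gamma_T$ tends to infinity in probability.*

*Proof.* Isserlis' formula gives $\operatorname{Var}c_T^{RR}(t)\le CT^{-1}\mathbf 1_{t\le T}$, and the bias is at most $|\gamma(t)|$. This proves the first claim.

Since $h$ is integrable, $\gamma\neq0$. Choose a compact interval $J\subset(0,\infty)$ on which $S>0$, and fix $n$. The expansion (4.1) still holds with $\mathbb E|r_1|^2\to0$. Indeed, the variance estimate uses only (4.3) and the first claim of Lemma 2.1, and the bias vanishes by dominated convergence. Likewise, (4.4) and (4.5) remain valid.

Put $Z^\tau_t=T^{-1/2}\int_0^{tT}e^{-i\tau s}\,W(ds)$. Then
$$u_z=\iint_{0<s<t<1}e^{-n(t-s)}\,d\bar Z^\tau_s\,dZ^\tau_t.$$
For distinct $\tau,\tau'>0$, the finite-dimensional laws of $(Z^\tau,Z^{\tau'})$ converge to those of two independent standard complex Brownian motions, as their covariances show. The iterated integrals converge too. To see this, approximate their kernel by step functions and use the Itô isometry, which is uniform in $T$.

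Call the limiting integral $u^{(n)}$. For each $q>0$, the first two moments give
$$
\int_J\min(q,|\hat h_T|^{-2})\,d\tau\ \xrightarrow{\ \mathbb P\ }\ \int_J\mathbb E\min\Big(q,\big|H+|H|^2S\,u^{(n)}\big|^{-2}\Big)d\tau. \tag{4.10}
$$

As $n\to0$, the variable $u^{(n)}$ converges in $L^2$ to
$$u^{(0)}=\int_0^1\bar Z\,dZ=\tfrac12(|Z_1|^2-1)+i\mathsf A,$$
where $\mathsf A$ is twice the Lévy area of the complex Brownian motion $Z$. By (2.3), $\operatorname{Re}H=|H|^2S/2$. Therefore
$$H+|H|^2S\,u^{(0)}=|H|^2S\,\big(\tfrac12|Z_1|^2+i(\mathsf A-a)\big)$$
for a real number $a=a(\tau)$.

By Lévy's formula [Lév51], $(Z_1,\mathsf A)$ has a continuous density. On the line $Z_1=0$ it has a $\operatorname{sech}^2$ profile, so it is strictly positive there. Thus $(\frac12|Z_1|^2,\mathsf A-a)$ has a density bounded below on a half-disc centered at the origin. Its inverse square modulus consequently has infinite expectation.

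The right side of (4.10) can therefore be made arbitrarily large, by choosing first $q$ and then $n$. Finally, (3.4), (4.4) and (4.5) give $|\hat\gamma_T-\hat\gamma|\ge\frac12|\hat h_T|^{-1}-C$ on $J$, outside a set of measure $o_P(1)$. Here $C$ does not depend on $q$ or $n$. The claim follows from (2.1). ∎

## 5 Examples

### 5.1 A scalar kernel with slow decay

For a fixed scalar kernel, Theorem 4.4 reads
$$\frac{\|\gamma_T-\gamma\|^2_{L^2(\rho)}}{\|\gamma\|^2_{L^2(\rho)}}=\frac{1+o_P(1)}{\omega T}.$$
For $\gamma(t)=e^{-at}$, the squared error is thus asymptotic to $1/(2an)$.

For comparison, the bound in [LL24, Section 4.1] contains the term
$$2\,\frac{M_\omega^\gamma}{m_\omega^{h_T}}\,\|h_T-h\|^2_{L^2(\rho)}.$$
Here $M_\omega^f$ and $m_\omega^f$ are the supremum and infimum over $\tau$ of $(\alpha_1+\alpha_2|z|^2)|\hat f(z)|^2$, for Sobolev weights $\alpha_1,\alpha_2>0$. Evaluation at $\tau=0$ shows that their ratio is at least $a^{-4}+o_P(1)$, for every choice of the weights.

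The calculation used for the oracle, with $H\Sigma$ in place of $\Sigma$, gives
$$n\|h_T-h\|^2_{L^2(\rho)}\to\int_0^\infty h^2dt=\frac{1+a^2}{2a}$$
in probability. So this worst-case bound exceeds the actual squared error by an asymptotic factor of at least $2a^{-4}$.

### 5.2 Matrix Prony kernels

Let $\gamma(t)=\sum_{k=1}^pC_ke^{-a_kt}$, with fixed $p$ and fixed rates $a_k>0$. Suppose that the matrices $C_k$ are symmetric and $cI\preceq C_k\preceq CI$. They need not commute.

To check Assumption 1, consider $\operatorname{Re}z\ge-\sigma$ for a small $\sigma>0$. For large $|z|$ we have $\hat h(z)=z^{-1}I+O(|z|^{-3})$. On the remaining bounded set, the Hermitian part of $z+\hat\gamma(z)$ is bounded below by a positive constant. Shifting the inversion contour for $\hat h(z)-(z+1)^{-1}I$ gives $\|h(t)\|\le Ce^{-\sigma t}$, uniformly in $d$.

Under Assumption 2 we therefore have
$$\|\gamma_T-\gamma\|^2_{L^2(\rho)}=\frac d{\omega T}\Big(\sum_{k,l}\frac{\operatorname{tr}C_k\operatorname{tr}C_l}{d^2(a_k+a_l)}+o_P(1)\Big).$$
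Within this range, the estimator is consistent exactly when $d=o(\omega T)$. Beyond that threshold, its squared error stays linear in $d/(\omega T)$.

## 6 Conclusion and future work

At long lags, solving the empirical Volterra equation is asymptotically equivalent to observing the fluctuating force and taking its autocorrelation. The equivalence persists when the dimension makes the inversion fully nonlinear. It concerns horizons $1/\omega$ that are long compared with the decay of both $\gamma$ and $h$, and the speed of convergence may depend on $\psi$. It does not exclude gains from regularization when more is known about the kernel.

Two questions remain open.

- For $d=1$, Theorem 4.4 covers $\omega T\ge c\log T$, and Proposition 4.6 treats small fixed $\omega T$. We do not know whether $\omega T\to\infty$ suffices.
- Discrete sampling and measurement noise are not treated here. Measurement noise changes the spectrum of the data, and one would like to know the level at which the inversion starts to amplify errors.
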